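# A SHORT PROOF OF GLOBAL CONVERGENCE FOR DFP-TYPE NON-QUASI-NEWTON METHODS WITH GOLDSTEIN LINE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Song and Wang proved that a class of DFP-type methods with Goldstein line search converges on uniformly convex functions with bounded Hessian, provided that the iterates satisfy one of two additional conditions. In this paper their theorem is deduced from a single inequality for $\operatorname{tr}B_k+\operatorname{tr}B_k^{-1}$. The proof is self-contained, and it shows that the restriction on the line search parameter in their second condition is unnecessary.

## 1. DESCRIPTION OF THE ALGORITHMS

Consider the unconstrained problem

$$\min f(x),\qquad x\in R^n. \tag{1.1}$$

The DFP method for (1.1) is due to Davidon [1] and to Fletcher and Powell [2]. Zhang, Song and Wang [3] embedded it in the following class. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

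**Algorithm B**

Step 1. Choose $x_1\in R^n$, a symmetric positive definite matrix $B_1$, and constants $0<\rho<\sigma<1$. Set $k=1$.

Step 2. If $g_k=0$, stop. Otherwise put $H_k=B_k^{-1}$.

Step 3. Choose $\lambda_k>0$ so that $s_k=-\lambda_kH_kg_k$ and $x_{k+1}=x_k+s_k$ satisfy the Goldstein conditions

$$\rho\,(-g_k^Ts_k)\le f_k-f_{k+1}\le\sigma\,(-g_k^Ts_k). \tag{1.2}$$

Step 4. With $y_k=g_{k+1}-g_k$, put

$$B_{k+1}=B_k-\frac{B_ks_ky_k^T+y_ks_k^TB_k}{s_k^Ty_k}+\left(Q_k+s_k^TB_ks_k\right)\frac{y_ky_k^T}{(s_k^Ty_k)^2}, \tag{1.3}$$

where

$$Q_k=t\,s_k^Ty_k+\tau R_k,\qquad R_k=f_{k+1}-f_k-g_k^Ts_k. \tag{1.4}$$

Step 5. Increase $k$ by one and return to Step 2.

The parameters may depend on $k$, subject to $t\in[0,T_1]$, $\tau\in[0,T_2]$ and $t+\tau\ge t_0$, where $T_1,T_2,t_0$ are positive constants. The choice $t=1$, $\tau=0$ is the DFP method. Formula (2.15) of [3] has $2\tau$ in place of $\tau$; this version is covered by doubling $T_2$.

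For uniformly convex functions, Powell [4] proved that the DFP method converges with exact line search. For inexact line search, Yuan [5] and Xu [6] obtained convergence under additional conditions on the iterates; we quote their results from the accounts in [7] and [8]. Liu et al. [7] showed that without additional conditions the method can fail.

The theorem of [3] is of the same conditional kind. Its proof uses determinant formulas, a lower bound for $\sum_{j\le k}\lambda_j$, a lemma on series, the limit $g_k^TH_kg_k\to0$, and a comparison of gradient norms taken from [6]. The proof below needs none of these.

Several ingredients are borrowed. The use of the traces of both $B_k$ and $H_k$ goes back to Powell [4]. Working with a single potential function is the idea of Byrd and Nocedal [9], who used $\operatorname{tr}B-\ln\det B$. The second case of our proof is a form of the summation by parts in [3]. The simplification comes from adding the two traces at each step (Lemma 3), and from measuring the summed sequence from just below its lower limit.

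## 2. THREE LEMMAS AND THEIR PROOFS

As in [3], the objective function is subject to two assumptions:

(a) $f\in C^2(R^n)$;

(b) for some constants $0<m\le M$, all eigenvalues of $\nabla^2f(x)$ lie in $[m,M]$ for every $x\in R^n$.

Thus $f$ has compact level sets and a unique minimizer $x^*$, with value $f^*$. If the algorithm stops, it stops at $x^*$, so we suppose that $g_k\ne0$ for all $k$. Put

$$\delta_k=f_k-f_{k+1},\qquad r_k=\frac{-g_k^Ts_k}{s_k^Ty_k},\qquad w_k=\frac{r_k}{g_k^TH_kg_k}=\frac{\lambda_k}{s_k^Ty_k},\qquad \Phi_k=\operatorname{tr}B_k+\operatorname{tr}H_k .$$

The notation $a_k\asymp b_k$ means that both quantities are positive and that their ratio lies between two positive constants independent of $k$.

**Lemma 1**

*At every step at which $B_k$ is positive definite,*

$$\delta_k\asymp-g_k^Ts_k\asymp R_k\asymp\|s_k\|^2\asymp s_k^Ty_k\asymp\|y_k\|^2\asymp Q_k. \tag{2.1}$$

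Proof. We have $-g_k^Ts_k=\lambda_kg_k^TH_kg_k>0$ and $R_k=-g_k^Ts_k-\delta_k$, so (1.2) gives the first two relations. Taylor's formula gives $\frac m2\|s_k\|^2\le R_k\le\frac M2\|s_k\|^2$. Next, $y_k=G_ks_k$, where $G_k=\int_0^1\nabla^2f(x_k+\theta s_k)\,d\theta$ is symmetric with eigenvalues in $[m,M]$. This gives the fourth and fifth relations. The last follows from (1.4), since $t,\tau\ge0$ and $t_0\le t+\tau\le T_1+T_2$. ∎

**Lemma 2**

*Every $B_k$ is symmetric positive definite, and*

$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{Q_k}. \tag{2.2}$$

Proof. Suppose that $B_k$ is symmetric positive definite, and omit the index $k$. By Lemma 1, $s^Ty>0$ and $Q>0$. With $P=I-sy^T/s^Ty$, formula (1.3) reads

$$B_{k+1}=P^TBP+Q\,\frac{yy^T}{(s^Ty)^2},$$

so $B_{k+1}$ is symmetric positive semidefinite. Let $\hat H=H-Hyy^TH/y^THy$. From $\hat Hy=0$, $Ps=0$ and $y^TP=0$ we obtain

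$$\left(\hat H+\frac{ss^T}{Q}\right)B_{k+1}=\hat HBP+\frac{sy^T}{s^Ty}=P+\frac{sy^T}{s^Ty}=I .$$

Hence $B_{k+1}$ is positive definite with inverse (2.2), and the lemma follows by induction. ∎

**Lemma 3**

*For every $L>0$ there is a constant $C>0$ such that, for all $k$,*

$$\Phi_{k+1}\le\Phi_k+w_k\left(2g_k^Ty_k+C\delta_k\right)-L. \tag{2.3}$$

Proof. Omit the index $k$ and put $z=(s^TBs)\|y\|^2/(s^Ty)^2$. Since $Bs=-\lambda g$, Lemma 1 gives

$$z=w\,(-g^Ts)\,\frac{\|y\|^2}{s^Ty}\asymp w\delta. \tag{2.4}$$

Taking traces in (1.3) and (2.2) and adding, we find

$$\Phi_{k+1}=\Phi_k+2w\,g^Ty+z-\frac{\|Hy\|^2}{y^THy}+\left[\frac{Q\|y\|^2}{(s^Ty)^2}+\frac{\|s\|^2}{Q}\right]. \tag{2.5}$$

By Lemma 1 the bracket is at most a constant $K$. For any $A>0$, two applications of the Cauchy–Schwarz inequality and the inequality $(1-Az)^2\ge0$ give

$$\frac{\|Hy\|^2}{y^THy}\ge\frac{y^THy}{\|y\|^2}\ge\frac{(s^Ty)^2}{(s^TBs)\|y\|^2}=\frac1z\ge2A-A^2z .$$

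Choose $2A=K+L$. Then (2.5) yields

$$\Phi_{k+1}\le\Phi_k+2w\,g^Ty+(1+A^2)z-L,$$

and (2.3) follows from (2.4). ∎

## 3. GLOBAL CONVERGENCE THEOREM

**Theorem 1.** *Let $f$ satisfy (a) and (b), and let $\{x_k\}$ be an infinite sequence generated by Algorithm B, with any $0<\rho<\sigma<1$. Suppose that at least one of the following conditions holds:*

*(i) there is a constant $L_0\ge0$ such that, for all large $k$,*

$$\|g_{k+1}\|^2-\|g_k\|^2-\|y_k\|^2\le L_0\,\frac{g_k^TH_kg_k}{r_k};$$

*(ii) the sequence $\{g_k^TH_kg_k/r_k\}$ is nonincreasing for all large $k$.*

*Then $g_k\to0$ and $x_k\to x^*$.*

This contains Theorem 1 of [3]. There the first condition is that the left side in (i) be $O(g_k^TH_kg_k/r_k)$. The second condition requires, in addition to (ii), that $\sigma<\frac m{2M}+\left(\frac mM\right)^3\left(1-\frac m{2M}\right)$. The conclusion stated there is $\liminf\|g_k\|=0$.

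Proof. Suppose that $\inf_k\|g_k\|>0$. We have $g_k^TH_kg_k\ge\|g_k\|^2/\operatorname{tr}B_k$, and $r_k$ is bounded by Lemma 1. Hence there is a constant $c>0$ such that

$$c\,w_k\le\Phi_k\qquad\text{for all }k. \tag{3.1}$$

In each case we construct a sequence $E_k$ that is positive infinitely often and yet satisfies

$$E_{k+1}\le E_k-1\qquad\text{for all large }k, \tag{3.2}$$

which is impossible.

*Case (i).* The condition says that $2w_kg_k^Ty_k\le L_0$ for large $k$. Apply Lemma 3 with $L=L_0+1$ and put $D=C/c$. By (3.1), for large $k$,

$$\Phi_{k+1}\le(1+D\delta_k)\Phi_k-1\le e^{D(f_k-f_{k+1})}\Phi_k-1 .$$

Multiplying by $e^{D(f_{k+1}-f^*)}\ge1$, we see that the positive sequence $E_k=e^{D(f_k-f^*)}\Phi_k$ satisfies (3.2).

*Case (ii).* The condition says that $w_{k+1}\ge w_k$ for large $k$. Apply Lemma 3 with $L=1$. The iterates lie in a compact level set, so $\|g_k\|^2-Cf_k$ is bounded. We can therefore choose a constant $\gamma$ such that

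$$v_k=\|g_k\|^2-Cf_k+\gamma\qquad\text{satisfies}\qquad\liminf_{k\to\infty}v_k=\frac c2 .$$

Since $v_{k+1}-v_k=2g_k^Ty_k+\|y_k\|^2+C\delta_k$, inequality (2.3) gives

$$\Phi_{k+1}\le\Phi_k+w_k(v_{k+1}-v_k)-1 .$$

Put $E_k=\Phi_k-w_kv_k$. For large $k$ we have $v_{k+1}>0$ and $w_{k+1}\ge w_k$, so

$$E_{k+1}\le\Phi_{k+1}-w_kv_{k+1}\le E_k-1 .$$

On the other hand, (3.1) gives $E_k\ge w_k(c-v_k)$, which is positive infinitely often.

Both cases lead to a contradiction. As no $g_k$ vanishes, it follows that $\liminf\|g_k\|=0$. Finally, (b) implies

$$\frac m2\|x_k-x^*\|^2\le f_k-f^*\le\frac{\|g_k\|^2}{2m}.$$

Since $f_k$ is decreasing, we conclude that $f_k\to f^*$. Hence $x_k\to x^*$ and $g_k\to0$. ∎

**Remark 1.** Theorem 1 also holds with the Wolfe line search

$$f_{k+1}\le f_k+\eta_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\eta_2\,g_k^Ts_k,\qquad0<\eta_1<\eta_2<1 .$$

Indeed, for such a step,

$$R_k\ge\frac m2\|s_k\|^2\ge\frac m{2M}\,s_k^Ty_k\ge\frac{m(1-\eta_2)}{2M}\,(-g_k^Ts_k),$$

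so (1.2) holds with $\rho=\eta_1$ and $\sigma=1-m(1-\eta_2)/(2M)$.

For the DFP method this recovers two earlier results. Xu's theorem [6], as stated in [8, Theorem 3], assumes (ii) together with $\eta_2<(m/M)^3$, and the latter assumption can now be omitted. Yuan's condition [5] that $\|g_k\|$ be eventually nonincreasing implies (i) with $L_0=0$.

**Remark 2.** Theorem 1 is false if the hypothesis "(i) or (ii)" is deleted. For every $n\ge2$ and all $0<\eta_1<\eta_2<1$, Theorem 1 of [7] gives a function satisfying (a) and (b), and a DFP sequence with Wolfe steps, for which $\|g_k\|\to1$. By Remark 1 these are Goldstein steps for suitable $\rho$ and $\sigma$.
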